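# On the Depth of Answer Set Programs: Can Disjunction Compress Treedepth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hecher and Kiesel (2024) showed that rewriting a logic program with disjunction can decrease its treewidth exponentially. We ask whether the same holds for treedepth. We answer this for the incidence graph and for translations that preserve the answer sets up to auxiliary atoms.

For normal programs with $n$ atoms and rules and treedepth $k$, the best treedepth that such a translation can guarantee is
$$\min\bigl\{k,\ \log_2 k+\sqrt{2\log_2(n/k)}\bigr\}\ \pm\ O(\log\log n).$$
For every $k\ge3$, some program of treedepth at most $k$ cannot be brought below $k-8$. Yet every normal program of bounded treewidth can be flattened to treedepth $(1+o(1))\sqrt{2\log_2 n}$, and the constant is optimal.

Both effects are explained by *doubling depth*, a variant of treedepth in which round $i$ deletes up to $2^i$ vertices from each component. For every family of sets over $m$ atoms, the least treedepth of a disjunctive program representing it equals the least doubling depth of a tight normal one, up to an additive $O(\log\log m)$. Flattening fails for the primal graph and for rules of bounded size. All lower bounds are unconditional and allow any number of auxiliary atoms.

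## Introduction

In Answer Set Programming (ASP), a problem is described by rules whose answer sets are its solutions (Brewka, Eiter, and Truszczyński 2011). Disjunction in rule heads makes consistency $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Hecher and Kiesel (2024) observed that this additional power can be spent on simplifying a program's structure. They translate normalized fully tight programs of treewidth $k$, or of sparse feedback vertex size $k$, into disjunctive programs in which the parameter is $O(\log k)$. Their translations keep the answer sets, so they also apply to counting and enumeration.

Treedepth plays a different role in their work. They obtain treedepth $O(\log n)$ from a program with $n$ atoms, whatever the treedepth of the input. This suffices for their runtime lower bound, but it does not say whether a shallow program can be made shallower. We therefore ask:

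- Can disjunction compress treedepth $k$ to $O(\log k)$ while keeping the answer sets?
- Which structure of a normal program corresponds to small treedepth of a disjunctive one?
- Their construction for treedepth contains one rule that is as long as the input. Does the answer depend on allowing long rules?

**Contributions.** Unless stated otherwise, parameters refer to the incidence graph, and $n$ is the number of atoms and rules.

- We introduce *doubling depth* and translate every normal program of doubling depth $g$ into a disjunctive program of treedepth $g+O(\log\log n)$ (Theorem 1, Corollary 1). Each node of the decomposition owns a single pointer bit, and a pointer is read along a path from the root.
- We prove a converse (Theorem 2). As a result, doubling depth of tight normal programs characterizes treedepth of disjunctive programs, for each family of sets over $m$ atoms, up to an additive $O(\log\log m)$ (Theorem 3).
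- We determine the optimal worst-case treedepth for normal inputs of treewidth or treedepth $k$, up to an additive $O(\log\log n)$ (Theorem 5). The value is $\log k+\sqrt{2\log(n/k)}$ for treewidth, and the minimum of this and $k$ for treedepth. This improves on $O(\log n)$ whenever $k=n^{o(1)}$. It also shows that treedepth cannot be compressed exponentially.
- We show that flattening needs both disjunction and long rules. Parity of $m$ atoms requires treedepth $\Omega(\log m)$ for tight normal programs, for disjunctive programs of bounded rule size, and in the primal graph of any disjunctive program (Theorem 6).

**Related Work.** Besides Hecher and Kiesel (2024), the closest work is by Fichte et al. (2023). Their treedepth compression for quantified Boolean formulas (QBFs) uses restricted decompositions, which consist of a main path with shallow trees attached. Our reduction builds on the pointers of these two papers, on earlier binary addressing in QBFs (Pan and Vardi 2006; Lampis and Mitsou 2017), and on saturation (Eiter and Gottlob 1995). Our converse uses the known dynamic programming tables for ASP (Jakl, Pichler, and Woltran 2009; Fichte et al. 2017).

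Mengel and Wallon (2020) bound the treewidth and cliquewidth of CNF encodings with auxiliary variables by communication complexity; see also Bova et al. (2016). We use this method, with a matching argument in the spirit of Razgon (2014), at every level of a decomposition. Considering all splits of the children of a node is the idea behind branch-depth (DeVos, Kwon, and Oum 2020). Trading the width of a decomposition for its height is also known (Chatterjee, Ibsen-Jensen, and Pavlogiannis 2014).

The lower bounds of Hecher and Kiesel are stated under the Exponential Time Hypothesis, for which refutations have since been reported; see Molter (2026). Ours concern expressiveness and use no complexity assumption.

## Preliminaries

Logarithms are binary, and $\log\log n$ is read as at least $1$.

**Answer Set Programming.** A *program* $\Pi$ is a finite set of rules. A rule $r$ has a head $H_r$, a positive body $B_r^+$ and a negative body $B_r^-$, which are disjoint sets of atoms. The *reduct* $\Pi^M$ consists of the rules $H_r\leftarrow B_r^+$ with $B_r^-\cap M=\emptyset$. A set $M$ is an *answer set* if it is a minimal model of $\Pi^M$. A program is *normal* if all heads have at most one atom, and *tight* if its positive dependency graph is acyclic. Its *order* is its number of atoms and rules.

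An atom $a$ *fulfils* $r$ under $(N,M)$ if
$$a\in (H_r\cap N)\cup(B_r^+\setminus N)\cup(B_r^-\cap M).$$
Thus $N\models\Pi^M$ iff every rule is fulfilled by some atom under $(N,M)$.

**Encodings.** A program *represents* $\mathcal F\subseteq2^V$ if $\mathcal F=\{M\cap V\mid M\text{ is an answer set}\}$. It *encodes* $\Pi$ if it represents the family of answer sets of $\Pi$, with $V=\mathrm{at}(\Pi)$. This is the correctness notion of Hecher and Kiesel. An encoding is *faithful* if the projection is a bijection. We use the same terms for CNFs and their models. Clauses are assumed to be nonempty and not tautological.

**Graph Representations.** The *incidence graph* $\mathcal I_\Pi$ joins each rule to its atoms, and $\mathcal I_F$ is defined likewise for a CNF $F$. The *primal graph* $\mathcal G_\Pi$ joins atoms that share a rule.

**Treedepth & Doubling Depth.** In a rooted forest $T$, roots have depth $1$ and the height is the largest depth. We write $s\preceq t$ if $s$ lies on the path from a root to $t$, and $T_t$ for the subtree at $t$. "Above" always means strictly above.

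A *layout* $(T,\beta)$ of a graph $G$ places each vertex $v$ at a node $\beta(v)$, such that adjacent vertices are placed at $\preceq$-comparable nodes. The *treedepth* $\mathrm{td}(G)$ is the least height of a layout with at most one vertex per node. In that case we may identify nodes with vertices, and we call $T$ an *elimination forest*.

**Definition 1.** A layout is *doubling* if every node of depth $i$ holds at most $2^i$ vertices. The *doubling depth* $\mathrm{dd}(G)$ is the least height of a doubling layout of $G$.

There is an equivalent game. Hider picks a component of $G$. In round $i$, Deleter removes up to $2^i$ vertices of the current component, and Hider picks a component of what remains of it. Deleter wins when nothing remains.

The tree of Hider's choices against a winning strategy is a doubling layout. Conversely, given a doubling layout, Deleter removes in round $i$ the vertices of the current component that are placed at depth $i$. These share a node, because the component is connected and has no vertex at a smaller depth. So $\mathrm{dd}(G)$ is the number of rounds that Deleter needs.

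**Example 1.** Let $B_h$ be the tree of height $h$ in which every vertex of depth $i<h$ has $2^i+1$ children. If Hider's component contains a whole subtree rooted at depth $i<h$, then round $i$ leaves one of its child subtrees untouched. Hence $\mathrm{dd}(B_h)=\mathrm{td}(B_h)=h$. Since $\prod_{i\ge1}(1+2^{-i})<3$, the tree has fewer than $6\cdot2^{h^2/2}$ vertices.

**Expansions.** A graph $G'$ is a *$q$-expansion* of $G$ if its vertices can be divided into sets $P_v$ and $P_e$ of size at most $q$, indexed by the vertices and edges of $G$, with the following property. Every edge of $G'$ lies within some $P_v$, or within $P_u\cup P_v\cup P_{uv}$ for an edge $uv$.

**Lemma 1 (Scaling).** *Let $q\ge1$.*

*(a) If $G$ has a layout of height $h$ with at most $q2^i$ vertices at each node of depth $i$, then $\mathrm{dd}(G)\le h+\lceil\log q\rceil$.*

*(b) If $G'$ is a $q$-expansion of $G$, then $\mathrm{dd}(G')\le\mathrm{dd}(G)+\lceil\log q\rceil+1$ and $\mathrm{td}(G')\le q(\mathrm{td}(G)+1)$.*

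*Proof.* For (a), put a path of $\lceil\log q\rceil$ empty nodes on top. For (b), place $P_v$ at $\beta(v)$, and $P_{uv}$ at a new child of the deeper of $\beta(u),\beta(v)$. Then apply (a), or replace each node by a path, respectively. ∎

Three standard faithful translations are $O(1)$-expansions.

- A circuit with unbounded fan-in, viewed as a graph of gates and wires, becomes a CNF by the Tseitin translation. This uses a variable and a clause per gate, a binary clause per wire, and a unit clause for the output.
- A CNF becomes a tight normal program with the rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$ per variable, and a constraint per clause.
- A tight normal program becomes a CNF by completion with one variable per rule body. The models of the completion are its answer sets (Fages 1994).

## Disjunction Turns Doubling Depth into Treedepth

With saturation, the minimality test searches for a violated constraint, which it names by a binary pointer. Giving every node of a layout its own pointer would cost about $i$ atoms at depth $i$, and hence treedepth about $g^2/2$ for height $g$. Instead, we give each node *one* atom and let it borrow the remaining bits from its ancestors. We then have to ensure that pointing at one constraint does not also point at another.

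Let $F$ be a CNF, and let $(T,\beta)$ be a doubling layout of $\mathcal I_F$ of height $g$.

**Checks.** For every occurrence of a variable $x$ in a clause $C$, introduce a copy $x_C$. The *home* of $x$ is $\beta(x)$, and the home of $x_C$ is the deeper of $\beta(x)$ and $\beta(C)$. Let $Y$ be the set of all variables and copies.

A *check* $K=(W_K,L_K)$ is a pair of sets of literals over $Y$. It is *violated* if some literal of $W_K$ is true and all literals of $L_K$ are false. We use the following checks.

- For each variable $x$, the node $\beta(x)$ gets the checks $(\{x_C\}_C,\{x\})$ and $(\{\bar x_C\}_C,\{\bar x\})$. Together they say that all copies equal $x$.
- For each clause $C$, let $C'$ be $C$ written with its own copies, and fix $\ell\in C'$. The node $\beta(C)$ gets the check $(\{\bar\ell\},C')$, which says that $C'$ holds.

The assignments to $Y$ that violate no check correspond bijectively to the models of $F$. A node of depth $i$ has at most $2^{i+1}$ checks. The home of every variable in a check at $t$ lies in $T_t$.

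**Addresses.** The *address atoms* are global atoms $p_1,\dots,p_s$, where $s=\lceil\log g\rceil+2$, and one atom $u_t$ for each node $t$. The address of a check $K$ at a node $t$ of depth $i$ is the following partial assignment:

- $p_3,\dots,p_s$ spell $i-1$ in binary;
- $u_t$ is true;
- $p_1,p_2$ and the $i-1$ atoms $u_{t'}$ with $t'$ above $t$ spell the index of $K$ among the checks at $t$.

Let $A_K^1$ and $A_K^0$ be the sets of atoms that this address makes true and false.

**Lemma 2 (Isolation).** *If $A^1_{K'}\subseteq A^1_K$ and $A^0_{K'}\cap A^1_K=\emptyset$, then $K'=K$.*

*Proof.* Let $K$ and $K'$ belong to $t$ and $t'$. The addresses agree on $p_3,\dots,p_s$, so these nodes have the same depth. From $u_{t'}\in A_K^1$ we get $t'\preceq t$, hence $t'=t$. The addresses now have the same domain, so they spell the same index. ∎

**The Reduction.** We treat the literals $y,\bar y$ as atoms. We add an atom $sat$, and an atom $ok_{K,w}$ for every check $K$ and every $w\in W_K$. Let $O$ be the set of all $ok$-atoms, and let $U$ consist of $O$ and the address atoms. The program $\mathcal R_{dd}(F,T,\beta)$ has the following rules.

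*Guess an assignment*
$$y\vee\bar y\leftarrow\qquad\text{for }y\in Y\tag{1}$$

*Saturate*
$$\leftarrow\neg sat\qquad\qquad a\leftarrow sat\qquad\text{for }a\in U\tag{2}$$

*Dismiss an addressed check if a literal of $L_K$ holds*
$$sat\vee\bigvee A_K^0\ \leftarrow\ A_K^1,\ \ell\qquad\text{for all }K,\ \ell\in L_K\tag{3}$$

*Require an addressed check with a true literal in $W_K$*
$$ok_{K,w}\leftarrow\bar w\qquad ok_{K,w}\leftarrow a\qquad ok_{K,w}\vee b\leftarrow\qquad\text{for all }K,\ w\in W_K,\ a\in A_K^0,\ b\in A_K^1\tag{4}$$
$$sat\leftarrow O\tag{5}$$

**Example 2.** Let $F$ have the clauses $C=x\vee y$ and $D=\bar x\vee z$. Place $x$ at a root $t_0$, and place $\{C,y\}$ and $\{D,z\}$ at its children $t_1$ and $t_2$. Then $g=2$ and $s=3$. If the check of $C$ has index $0$, one of its Rules (3) is
$$sat\vee p_1\vee p_2\vee u_{t_0}\leftarrow p_3,u_{t_1},x_C.$$
The check of $D$ may use the same bit pattern, with $u_{t_2}$ in place of $u_{t_1}$.

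**Results.** We begin with correctness.

**Lemma 3 (Runtime & Correctness).** *The program $\Pi=\mathcal R_{dd}(F,T,\beta)$ is computable in polynomial time and faithfully encodes $F$.*

*Proof.* The runtime is immediate from the rules. Identify an assignment $\sigma$ to $Y$ with its set of true literals, and let $M_\sigma=\sigma\cup U\cup\{sat\}$. For all sets containing $sat$, the reduct is the same program $\Pi^+$, namely $\Pi$ without its constraint. Every $M_\sigma$ is a model of $\Pi^+$. By (1) and (2), every answer set contains some $M_\sigma$, and so equals it. It remains to show that $M_\sigma$ is minimal iff $\sigma$ violates no check.

Let $N\subsetneq M_\sigma$ be a model of $\Pi^+$. Then $\sigma\subseteq N$ by (1), and hence $sat\notin N$ by (2). By (5), some $ok_{K,w}$ is missing from $N$. By (4), the literal $w$ is true, $A_K^0\cap N=\emptyset$, and $A_K^1\subseteq N$. By (3), all literals of $L_K$ are false. So $K$ is violated.

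Conversely, let $K$ be violated, with $w\in W_K$ true. Put
$$N=\sigma\cup A_K^1\cup(O\setminus\{ok_{K,w}\})\subsetneq M_\sigma.$$
This set satisfies (1), (4), (5), and the rules of (2) that lie in $\Pi^+$. It satisfies (3) for $K$ because all literals of $L_K$ are false. It satisfies (3) for every other check by Lemma 2. ∎

**Theorem 1 (Compression).** *Given a CNF $F$ and a doubling layout of $\mathcal I_F$ of height $g$, one can compute in polynomial time a faithful disjunctive encoding $\Pi$ of $F$ with $\mathrm{td}(\mathcal I_\Pi)\le g+\lceil\log g\rceil+8$.*

*Proof.* We build an elimination forest for the program of Lemma 3. Start with a path through Rule (5), $sat$, and $p_1,\dots,p_s$. Below it, arrange the atoms $u_t$ as in $T$. For each $y\in Y$ with home $t$, make $y$ a child of $u_t$ and $\bar y$ a child of $y$. Make every $ok_{K,w}$ with $w\in\{y,\bar y\}$ a child of $\bar y$.

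The address atoms of a check lie above all of its variables. So the atoms of every rule other than (5) lie on one root path, and we attach the rule as a leaf below the deepest of them. The height is at most $(s+2)+g+2+1+1$. ∎

**From CNFs to Normal Programs.** Positive cycles can be handled by the level numberings of Janhunen (2006). The appendix verifies that they have the required shape.

**Lemma 4.** *Every normal program $\Pi$ of order $n$ has a faithful CNF encoding whose incidence graph is an $O(\log n)$-expansion of $\mathcal I_\Pi$.*

Placing all vertices at a single node shows $\mathrm{dd}(\mathcal I_\Pi)\le\log n+1$. So Lemmas 1 and 4 and Theorem 1 give the following.

**Corollary 1.** *Every normal program $\Pi$ of order $n$ has a faithful disjunctive encoding $\Pi'$ of polynomial size with $\mathrm{td}(\mathcal I_{\Pi'})\le\mathrm{dd}(\mathcal I_\Pi)+O(\log\log n)$.*

## Doubling Depth Limits the Gain from Disjunction

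The reduction can be reversed.

**Theorem 2 (Decompression).** *Every disjunctive program $\Pi$ of order $n$ with $\mathrm{td}(\mathcal I_\Pi)=d$ has a faithful tight normal encoding $\Pi'$ of size $2^d\cdot\mathrm{poly}(n)$ with $\mathrm{dd}(\mathcal I_{\Pi'})\le d+O(\log d+\log\log n)$.*

The proof, given in the appendix, evaluates the minimality test with tables of about $2^i$ bits at depth $i$. The obstacle is that a node may have many children, and joining their tables two at a time would increase the depth. We show that for each assignment to the atoms on the root path, only $O(d^2)$ children have to be joined. These can be selected without adding levels to the layout.

The same construction gives a statement that does not refer to program size. For $\mathcal F\subseteq2^V$, let $\mathrm{td}^\vee(\mathcal F)$ be the least incidence treedepth of a disjunctive program representing $\mathcal F$. Let $\mathrm{dd}(\mathcal F)$ be the least incidence doubling depth of a tight normal program representing $\mathcal F$.

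**Theorem 3 (Characterization).** *For every $\mathcal F\subseteq2^V$ with $|V|=m$,*
$$\bigl|\mathrm{td}^\vee(\mathcal F)-\mathrm{dd}(\mathcal F)\bigr|=O(\log\log m).$$

For the independent sets of a sparse graph, we obtain a lower bound in terms of the graph itself, with only a constant loss. It rests on the following form of the usual table bound, which is also proved in the appendix.

**Lemma 5 (Exchange).** *Let $L$ and $A$ be disjoint sets of vertices of $\mathcal I_\Pi$, with $|A|=i$, such that all neighbors of $L$ lie in $L\cup A$. The answer sets of $\Pi$ can be colored with at most $2^{2^{i+1}}$ colors such that $(M_1\cap L)\cup(M_2\setminus L)$ is an answer set whenever $M_1$ and $M_2$ have the same color.*

**Theorem 4 (Sparse Graph LB).** *Let $\delta\ge1$, and let $G$ be a graph in which every $p$ vertices span at most $\delta p$ edges. Every disjunctive program $\Pi$ that represents the independent sets of $G$ satisfies*
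$$\mathrm{td}(\mathcal I_\Pi)\ge\mathrm{dd}(G)-\lceil\log\delta\rceil-6.$$

*Proof.* All vertices of $G$ are atoms of $\Pi$, since singletons are independent. Take an elimination forest of $\mathcal I_\Pi$ of height $d$, and add an empty root of depth $0$.

Fix a node $t$ of depth $i$. Let $E_t$ be the set of edges of $G$ whose ends lie in the subtrees of two different children of $t$. Let $\mu$ be a maximal matching in $E_t$, and let $S_t$ be the set of its ends. Then $S_t$ covers $E_t$. We claim that $|S_t|\le32\delta2^i$.

Choose each child of $t$ independently with probability $1/2$, and let $L$ be the union of the chosen subtrees. For some outcome, $p\ge|\mu|/2$ edges of $\mu$ have exactly one end in $L$. Say that two of these edges conflict if an edge of $G$ joins them. Their ends span at most $2\delta p$ edges, so the conflict graph has average degree at most $4\delta-2$. By Turán's theorem, $q\ge p/(4\delta)$ of them form an induced matching $a_1b_1,\dots,a_qb_q$, with $a_j\in L$ and $b_j\notin L$.

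For $J\subseteq\{1,\dots,q\}$, take an answer set $M_J$ that projects to the independent set $\{a_j\mid j\in J\}\cup\{b_j\mid j\notin J\}$. Apply Lemma 5, with $A$ the set of the $i$ vertices on the root path of $t$. If $j\in J\setminus J'$, then $(M_J\cap L)\cup(M_{J'}\setminus L)$ contains both $a_j$ and $b_j$, so it is not an answer set. Hence all $M_J$ have different colors, and $q\le2^{i+1}$. This gives $|S_t|\le4p\le16\delta q\le32\delta2^i$.

Now place each vertex $x$ of $G$ at the highest node $t$ with $x\in S_t$ or $t=x$. Call this node $\beta(x)$; it satisfies $\beta(x)\preceq x$. Let $xy$ be an edge of $G$. If $x\preceq y$, then $\beta(x)\preceq y$. If $x$ and $y$ are incomparable, then $xy\in E_t$ for their lowest common ancestor $t$. By symmetry we may assume $x\in S_t$, and again $\beta(x)\preceq y$. In both cases $\beta(x)$ and $\beta(y)$ are comparable.

Counting depths from $1$ again, we have a layout of $G$ of height $d+1$, with at most $32\delta2^j$ vertices at each node of depth $j$. Lemma 1(a) concludes the proof. ∎

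## Optimal Depth for Treewidth and Treedepth

Let $\mathrm{opt}(\Pi)$ be the least incidence treedepth of a disjunctive encoding of $\Pi$, of any size. Let $\mathrm{opt}_{\mathrm{tw}}(k,n)$ be the maximum of $\mathrm{opt}(\Pi)$ over normal programs of order at most $n$ and incidence treewidth at most $k$. Define $\mathrm{opt}_{\mathrm{td}}(k,n)$ likewise for incidence treedepth at most $k$. Put
$$f(k,n)=\log k+\sqrt{2\log(n/k)}.$$

This function comes from the game. After $\log k$ rounds, Deleter can afford a whole bag of a tree decomposition. The next rounds shrink the component by factors $2,4,8,\dots$, so $J$ of them shrink it by about $2^{J^2/2}$. The appendix proves the following.

**Lemma 6.** *(a) If $G$ has at most $n$ vertices and treewidth at most $k$, where $1\le k\le n$, then $\mathrm{dd}(G)\le f(k,n)+3$.*

*(b) There are constants $\Delta$ and $m_0$ such that for all $m\ge m_0$ and $\ell\ge1$, some graph $G$ with $m\ell$ vertices, maximum degree at most $\Delta$ and treewidth less than $2m$ satisfies $\mathrm{dd}(G)\ge\log m+\sqrt{2\log\ell}-O(1)$.*

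**Theorem 5 (Optimal Compression).** *Let $2\le k\le n$.*

*(a) $f(k,n)-O(1)\le\mathrm{opt}_{\mathrm{tw}}(k,n)\le f(k,n)+O(\log\log n)$.*

*(b) $\mathrm{opt}_{\mathrm{td}}(k,n)=\min\{k,f(k,n)\}\pm O(\log\log n)$.*

*(c) For every $k\ge3$, some tight normal program $\Pi$ of order $O(2^{k^2/2})$ has $\mathrm{td}(\mathcal I_\Pi)\le k$ and $\mathrm{opt}(\Pi)\ge k-8$.*

*The upper bounds are attained by faithful encodings of polynomial size.*

*Proof.* Lemma 6(a) and Corollary 1 give the upper bound in (a). The upper bound in (b) follows, since treewidth is less than treedepth and every program encodes itself.

For a graph $G$, let $\Pi_G$ have the rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$ for each vertex $x$, and $\leftarrow x,y$ for each edge $xy$. Every encoding of $\Pi_G$ represents the independent sets of $G$. The order of $\Pi_G$ is $4|V(G)|+|E(G)|$. Its incidence graph arises from $G$ by subdividing the edges and attaching a $4$-cycle to each original vertex. So it has treewidth at most $\max\{\mathrm{tw}(G),2\}$ and treedepth at most $\mathrm{td}(G)+2$.

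For the tree $B_h$ of Example 1, the program $\Pi_{B_h}$ has order less than $30\cdot2^{h^2/2}$, treewidth at most $2$, and treedepth at most $h+2$. Theorem 4 with $\delta=1$ gives $\mathrm{opt}(\Pi_{B_h})\ge h-6$. Taking $h=k-2$ proves (c). Taking $h$ as large as the bounds on order and treedepth allow gives
$$\mathrm{opt}_{\mathrm{tw}}(k,n)\ge\sqrt{2\log n}-O(1),\qquad\mathrm{opt}_{\mathrm{td}}(k,n)\ge\min\{k,\sqrt{2\log n}\}-O(1).\tag{6}$$

For the lower bound in (a), let $m=\lfloor k/(\Delta+4)\rfloor$ and $\ell=\lfloor n/k\rfloor$. If $m<m_0$, then $k$ is bounded and (6) suffices. Otherwise, take $G$ from Lemma 6(b). Then $\Pi_G$ has order at most $n$ and treewidth at most $k$. Theorem 4 gives $\mathrm{opt}(\Pi_G)\ge f(k,n)-O(1)$.

For the lower bound in (b), suppose first that $k<3(\log n+1)$. Then $\log k=O(\log\log n)$, and (6) suffices. Otherwise, let $k'=\lfloor k/(\log n+1)\rfloor-1\ge2$. Graphs with at most $n$ vertices satisfy $\mathrm{td}\le(\mathrm{tw}+1)(\log n+1)$, by repeatedly deleting a bag that halves a component. Hence
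$$\mathrm{opt}_{\mathrm{td}}(k,n)\ge\mathrm{opt}_{\mathrm{tw}}(k',n)\ge f(k',n)-O(1)\ge f(k,n)-O(\log\log n).\qquad∎$$

## Hardness for Primal Graphs and Short Rules

Let $\mathrm{EVEN}_m$ be the family of subsets of even size of an $m$-element set. Computing prefix parities gives a tight normal program for it, with order $O(m)$, rules of at most three atoms, and bounded treewidth. Its primal and incidence treedepth are therefore $O(\log m)$. By Theorem 5, disjunction lowers the incidence treedepth to at most $\sqrt{2\log m}+O(\log\log m)$. Each of three restrictions destroys this gain.

**Theorem 6 (Parity LB).** *Let $m\ge2$, and let $\Pi$ be a disjunctive program that represents $\mathrm{EVEN}_m$.*

*(a) $\mathrm{td}(\mathcal G_\Pi)>\frac12\log m$.*

*(b) If all rules have at most $c$ atoms, then $\mathrm{td}(\mathcal I_\Pi)>\frac1{2c}\log m$.*

*(c) If $\Pi$ is tight and normal, then $\mathrm{td}(\mathcal I_\Pi)=\Omega(\log m)$.*

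The proof is in the appendix. Without Rule (5), the forest in Theorem 1 also bounds the primal treedepth. So for parity, this single rule accounts for the gap between $O(\sqrt{\log m})$ and $\Omega(\log m)$.

## Discussion and Conclusion

Under translations that preserve answer sets, disjunction compresses the width of a decomposition exponentially, but in the worst case it saves only constantly many levels. A disjunctive program can use the $i$ vertices on a root path to address about $2^i$ constraints. Theorem 3 shows that, up to an additive $O(\log\log m)$, this is all it gains over tight normal programs. The best translation therefore first trades depth for width and then compresses the width. Balancing the two steps produces the term $\sqrt{2\log(n/k)}$.

**Future Work.** The exact lower-order term in Theorem 5 and the best constant in Theorem 6(a) remain open. Our lower bounds do not cover reductions that preserve only consistency. Finally, Theorem 1 takes a doubling layout as input. The proof of Lemma 6(a) builds one from a tree decomposition, and it would be useful to approximate doubling depth directly.

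## References

Björklund, A.; Husfeldt, T.; Kaski, P.; and Koivisto, M. 2007. Fourier Meets Möbius: Fast Subset Convolution. In *STOC*.

Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge Compilation Meets Communication Complexity. In *IJCAI*.

Brewka, G.; Eiter, T.; and Truszczyński, M. 2011. Answer Set Programming at a Glance. *Commun. ACM* 54(12).

Chatterjee, K.; Ibsen-Jensen, R.; and Pavlogiannis, A. 2014. Optimal Tree-Decomposition Balancing and Reachability on Low Treewidth Graphs. Technical report, IST Austria.

DeVos, M.; Kwon, O.; and Oum, S. 2020. Branch-Depth: Generalizing Tree-Depth of Graphs. *Eur. J. Comb.* 90.

Eiter, T.; and Gottlob, G. 1995. On the Computational Cost of Disjunctive Logic Programming: Propositional Case. *Ann. Math. Artif. Intell.* 15.

Fages, F. 1994. Consistency of Clark's Completion and Existence of Stable Models. *Methods of Logic in Computer Science* 1.

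Fichte, J. K.; Ganian, R.; Hecher, M.; Slivovsky, F.; and Ordyniak, S. 2023. Structure-Aware Lower Bounds and Broadening the Horizon of Tractability for QBF. In *LICS*. arXiv:2304.13896.

Fichte, J. K.; Hecher, M.; Morak, M.; and Woltran, S. 2017. Answer Set Solving with Bounded Treewidth Revisited. In *LPNMR*.

Hecher, M.; and Kiesel, R. 2024. On the Structural Hardness of Answer Set Programming: Can Structure Efficiently Confine the Power of Disjunctions? In *AAAI*. Extended version: arXiv:2402.03539.

Hoory, S.; Linial, N.; and Wigderson, A. 2006. Expander Graphs and Their Applications. *Bull. Amer. Math. Soc.* 43.

Jakl, M.; Pichler, R.; and Woltran, S. 2009. Answer-Set Programming with Bounded Treewidth. In *IJCAI*.

Janhunen, T. 2006. Some (In)translatability Results for Normal Logic Programs and Propositional Theories. *J. Appl. Non-Class. Log.* 16.

Lampis, M.; and Mitsou, V. 2017. Treewidth with a Quantifier Alternation Revisited. In *IPEC*.

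Mengel, S.; and Wallon, R. 2020. Graph Width Measures for CNF-Encodings with Auxiliary Variables. *J. Artif. Intell. Res.* 67: 409–436.

Molter, H. 2026. Running-Time Lower Bounds under FPT ≠ W[1]. arXiv:2611.26080.

Pan, G.; and Vardi, M. Y. 2006. Fixed-Parameter Hierarchies inside PSPACE. In *LICS*.

Razgon, I. 2014. On OBDDs for CNFs of Bounded Treewidth. In *KR*.

## Additional Proofs of "Disjunction Turns Doubling Depth into Treedepth"

**Proof of Lemma 4.** Give every atom and rule $v$ a level $\lambda(v)$ of $\lceil\log(n+2)\rceil$ bits, where the all-ones word stands for $\infty$. For the set $M$ of true atoms, require
$$\lambda(r)=\max\bigl(\{0\}\cup\{\lambda(a)\mid a\in B_r^+\}\cup\{\infty\mid a\in B_r^-\cap M\}\bigr),$$
$$\lambda(a)=\min\bigl(\{\infty\}\cup\{\lambda(r)+1\mid H_r=\{a\}\}\bigr).$$
By induction on $j$, these equations force $\lambda(a)\le j$ iff $a$ is derived within $j$ steps from the rules of $\Pi^M$ with nonempty heads. The derivation stages are at most $n$ and satisfy the equations. So each $M$ admits exactly one solution.

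Also require that $a\in M$ iff $\lambda(a)<\infty$, and that $\lambda(r)=\infty$ for every constraint $r$. These conditions hold exactly when $M$ is an answer set.

In each equation, every relevant edge of $\mathcal I_\Pi$ proposes a value; a false negative body atom proposes $0$. A circuit with $O(\log n)$ binary gates for the edge reads the bits of its two ends. It enforces the inequality between the level and the proposal, and it outputs whether they are equal. A circuit of the same size for the vertex tests for the default value, $0$ or $\infty$, and enforces the two further requirements. One clause per vertex says that the level equals the default or some proposal. The Tseitin translation of these circuits is faithful and gives the claimed expansion. ∎

## Additional Proofs of "Doubling Depth Limits the Gain from Disjunction"

**Proof of Theorem 2.** Take an elimination forest of $\mathcal I_\Pi$ of height $d$, and add a root $*$ to obtain a tree $T$. Regard $*$ as a further rule, which $a$ fulfils under $(N,M)$ iff $a\in M\setminus N$. Then $M$ is an answer set iff $M\models\Pi$ and there is no $N\subseteq M$ for which all rules, including $*$, are fulfilled.

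Let $b\ge2$ bound the number of children of a node. We construct a circuit with unbounded fan-in that reads $M$ and tests this condition. It will have a layout on $T$ with $2^i(d+1)^{O(1)}\log b$ gates at each node of depth $i$.

Each input is placed at its atom. To test $M\models\Pi$, use a negation at each atom, a disjunction at each rule, and a conjunction at the root.

*Tables.* Let $t$ be a node, and let $X$ be a set of atoms above $t$. Define $\mathcal D_t(X)$ as the family of sets $Q$ of rules above $t$ for which there is $Y\subseteq M\cap T_t$ such that, under $(X\cup Y,M)$,

- every rule in $T_t$ is fulfilled, and
- every rule in $Q$ is fulfilled by an atom of $T_t$.

This family is closed under subsets. The minimality test is $\mathcal D_*(\emptyset)=\emptyset$. The circuit has a gate at $t$ for each statement $Q\in\mathcal D_t(X)$.

Write $\mathcal A\otimes\mathcal B=\{P\cup Q\mid P\in\mathcal A,\ Q\in\mathcal B\}$. For a set $X$ of atoms $\preceq t$, let $\mathcal E_t(X)$ be the product of the families $\mathcal D_c(X)$ over the children $c$ of $t$. The empty product is $\{\emptyset\}$. No edge joins two child subtrees, so the following recurrences hold.

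- If $t$ is a rule, then $Q\in\mathcal D_t(X)$ iff either $Q\cup\{t\}\in\mathcal E_t(X)$, or $Q\in\mathcal E_t(X)$ and an atom above $t$ fulfils $t$ under $(X,M)$.
- If $t$ is an atom, then $Q\in\mathcal D_t(X)$ iff $Q\setminus Q_Y\in\mathcal E_t(X\cup Y)$ for some $Y\subseteq M\cap\{t\}$. Here $Q_Y$ is the set of rules that $t$ fulfils under $(Y,M)$.

These take $O(d)$ gates per entry. It remains to compute $\mathcal E_t(X)$. Let $t$ have depth $i$, and let $\rho\le d+1$ be the number of rules $\preceq t$. There are $2^{i-\rho}$ sets $X$, which we treat separately.

*Few children suffice.* If some $\mathcal D_c(X)$ is empty, then so is $\mathcal E_t(X)$. One conjunction over the entries for $Q=\emptyset$ detects this. Suppose now that none is empty. For each of the $\rho$ rules $r$, repeat the following $\rho$ times: select a child $c$ with $\{r\}\in\mathcal D_c(X)$ that has not been selected before, if one exists.

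We claim that the product over the selected children equals $\mathcal E_t(X)$. One inclusion holds because every factor contains $\emptyset$. For the other, write $Q\in\mathcal E_t(X)$ as a disjoint union of sets $Q_c\in\mathcal D_c(X)$. Suppose that $r\in Q_c$ for an unselected child $c$. Then $\{r\}\in\mathcal D_c(X)$, so $\rho$ children were selected for $r$. At most $\rho-1$ of them have a nonempty part, and we move $r$ to one with an empty part. Repeating this proves the claim.

*Selecting a child.* Number the children in binary. At each child, compute a flag that tells whether it is eligible. For each bit position in turn, a disjunction at $t$ tests whether some flagged child has a $1$ there. If so, the children with a $0$ there clear their flags. If any child was eligible, exactly one flag survives.

Copy the family of that child to $t$, using for each entry a conjunction at every child and a disjunction at $t$. If no flag survives, use $\{\emptyset\}$. One selection takes $O(\log b+2^\rho)$ gates at $t$ and at each child.

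*Multiplying.* We use the covering product of Björklund et al. (2007). Let $z_{\mathcal A}(S)$ count the members of $\mathcal A$ contained in $S$. The number of pairs in $\mathcal A\times\mathcal B$ with union $Q$ is
$$\sum_{S\subseteq Q}(-1)^{|Q\setminus S|}z_{\mathcal A}(S)z_{\mathcal B}(S).$$
Summing over one coordinate at a time computes all these values with $O(\rho2^\rho)$ operations on $O(\rho)$-bit integers. So the $\rho^2$ products take $2^\rho(d+1)^{O(1)}$ gates at $t$.

*Conclusion.* Summing over $X$ gives the promised number of gates, and all wires join comparable nodes. By Lemma 1(a), the circuit has doubling depth at most $d+O(\log d+\log\log b)$, and we may take $b=\max\{n,2\}$. Its size is $2^d\cdot\mathrm{poly}(n)$. Translating it into a CNF and then into a tight normal program adds a constant to the doubling depth, by Lemma 1(b). ∎

**Proof of Theorem 3.** By Lemma 1(b), we may use CNFs in place of tight normal programs. The CNF with one clause for each non-member of $\mathcal F$ has doubling depth at most $\log m+2$: place all variables at one node, and each clause at its own child of that node. So $\mathrm{dd}(\mathcal F)\le\log m+O(1)$, and Theorem 1 gives
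$$\mathrm{td}^\vee(\mathcal F)\le\mathrm{dd}(\mathcal F)+O(\log\log m).$$

Conversely, let $\Pi$ represent $\mathcal F$ with treedepth $d=\mathrm{td}^\vee(\mathcal F)$. By the above, $\log d=O(\log\log m)$. We modify the previous construction so that $b\le m+1$.

Call a node *live* if it is the root or its subtree meets $V$. For a live node $t$, let $Z$ be the union of the subtrees of its children that are not live. Replace these subtrees by one leaf $z$. Apart from testing the rules in $Z$, the circuit needs only two things from $Z$:

- the table $\mathcal D_z$, defined as before with $Z$ as the subtree, which is the product of the tables it replaces;
- for each rule $\preceq t$, whether an atom of $Z$ fulfils it under $(M,M)$.

If $t$ has depth $i$, these are $O(2^i)$ bits. They depend only on the values of the atoms in $Z$ and the atoms $\preceq t$. Make them new inputs, placed at $z$.

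After the Tseitin translation, consider all combinations of values of these inputs and of the atoms $\preceq t$. Exclude by a clause each combination that does not arise from some choice of $M\cap Z$ satisfying the rules in $Z$. Place each such clause at its own new child of $z$.

The sets $Z$ for different live nodes are disjoint, and no edge joins them. So their atoms can be chosen independently, and the resulting CNF represents $\mathcal F$. Every node of the modified tree has at most $m$ live children and one leaf $z$. Hence the CNF has doubling depth at most $d+O(\log\log m)$. ∎

**Proof of Lemma 5.** Let $R$ be the set of vertices outside $L\cup A$. For a set $M$ of atoms, write $M^\circ=M\setminus R$. Call $N\subseteq M^\circ$ *admissible* for $M$ if every rule in $L$ is fulfilled under $(N,M)$. Its *trace* is the subset of $A$ that consists of $N\cap A$ and the rules of $A$ fulfilled by an atom of $L$ under $(N,M)$. Both notions depend only on $N$ and $M^\circ$.

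For $N\subseteq M$, we have $N\models\Pi^M$ iff $N^\circ$ is admissible and all rules in $A\cup R$ are fulfilled. The latter condition depends only on the trace of $N^\circ$, on $N\cap R$, and on $M\setminus L$.

Color an answer set $M$ by the trace of $M^\circ$ together with the set of traces of the admissible proper subsets of $M^\circ$. There are at most $2^i\cdot2^{2^i}\le2^{2^{i+1}}$ colors.

Let $M_1$ and $M_2$ have the same color, and let $M=(M_1\cap L)\cup(M_2\setminus L)$. They agree on $A$, so $M^\circ=M_1^\circ$ and $M\setminus L=M_2\setminus L$. By the criterion above, $M\models\Pi^M$. Suppose that $N\subsetneq M$ is a model of $\Pi^M$. Since the colors agree, there is $N_2\subseteq M_2^\circ$ that is admissible for $M_2$, has the trace of $N^\circ$, and is proper if $N^\circ\ne M^\circ$. Then $N_2\cup(N\cap R)$ is a proper subset of $M_2$ and a model of $\Pi^{M_2}$, a contradiction. ∎

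## Additional Proofs of "Optimal Depth for Treewidth and Treedepth"

**Proof of Lemma 6(a).** Let $p\ge1$ be an integer. In a graph with at most $m$ vertices and treewidth at most $k$, one can delete at most $p(k+1)$ vertices so that all components have at most $m/p$ vertices.

To see this, root a tree decomposition. As long as possible, take a lowest node whose subtree contains more than $m/p$ remaining vertices in its bags. Delete its bag, and set aside the other remaining vertices of the subtree. Each component that is set aside is confined to one child subtree, so it has at most $m/p$ vertices. There are fewer than $p$ steps, and at most $m/p$ vertices remain at the end.

Deleter waits for $\kappa=\lceil\log(k+1)\rceil\le\log k+1$ rounds. In round $\kappa+j$, Deleter applies this fact with $p=2^j$. After $J=\lceil\sqrt{2\log(n/k)}\rceil$ such rounds, the component has at most $n2^{-J(J+1)/2}\le k$ vertices. One more round removes it. ∎

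**Proof of Lemma 6(b).** We use expanders (see Hoory, Linial, and Wigderson 2006). There are constants $\Delta$ and $0<\gamma\le1$ such that for all large $m$, some graph $H$ on $m$ vertices has maximum degree at most $\Delta-2$, and every set $X$ of at most $m/2$ vertices has at least $\gamma|X|$ neighbors outside $X$. Let $\theta=\gamma m/5$, and choose $m_0$ so large that $H$ exists and $\theta\ge2$.

Removing at most $\theta$ vertices from $H$ leaves a *giant* component, one with more than $m/2$ vertices. Otherwise, some union of components would have between $m/4$ and $m/2$ vertices. It would have more than $\theta$ outside neighbors, all of them removed.

Let $G$ consist of $\ell$ copies of $H$, called layers, with corresponding vertices of consecutive layers joined. Its maximum degree is at most $\Delta$. Pairs of consecutive layers form a path decomposition of width less than $2m$.

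Call an interval of layers *good* if at most $\theta$ of its vertices have been removed. In a good interval, every layer has a giant. Giants of consecutive layers are adjacent, since each covers more than half of $H$. Giants only shrink during the game. So Hider can stay in the component containing these giants, as long as each round leaves a nonempty good subinterval of the current interval.

Let $i_0=\lfloor\log\theta\rfloor-1$, and let $J\ge0$ be the largest integer with $2^{J(J+1)/2}\le\ell$. Hider starts with an interval of $2^{J(J+1)/2}$ layers. The first $i_0$ rounds remove fewer than $2^{i_0+1}\le\theta$ vertices, so it stays good.

For $1\le j\le J$, round $i_0+j$ removes at most $2^{j-1}\theta$ further vertices. The current interval then contains at most $2^j\theta$ removed vertices. Hider splits it into $2^j$ equal subintervals, one of which is good. Thus Hider survives $i_0+J\ge\log m+\sqrt{2\log\ell}-O(1)$ rounds. ∎

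## Additional Proofs of "Hardness for Primal Graphs and Short Rules"

We need a standard fact about small refutations.

**Lemma 7.** *Let Boolean variables be arranged in a rooted forest of height at most $h$. Consider an unsatisfiable system of constraints, each with its variables on one root path. Then some unsatisfiable subsystem has at most $2^h$ constraints.*

*Proof.* Use induction on $h$. If a constraint without variables is false, take it; this covers $h=0$. Otherwise, the constraints of a single tree are unsatisfiable. Fix its root to each of the two values, apply induction, and take the union of the two subsystems. ∎

**Proof of Theorem 6(a).** Let $V$ be the ground set of $\mathrm{EVEN}_m$, and let $T$ be an elimination forest of $\mathcal G_\Pi$ of height $d$. The atoms of each rule lie on one root path. Let $\Pi_v$ be the set of rules with an atom in $T_v$. These use only atoms in $T_v$ and above $v$.

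Call $v\in M$ *removable* if $M\setminus Y\models\Pi_v^M$ for some $Y$ with $v\in Y\subseteq T_v$. This depends only on the values of $M$ in $T_v$ and above $v$. A model $M$ of $\Pi$ is an answer set iff no atom is removable. Indeed, such a set $M\setminus Y$ also satisfies the other rules of the reduct. Conversely, let $N\subsetneq M$ be a model of $\Pi^M$. Then an atom $v\in M\setminus N$ of least depth is removable, with $Y=(M\setminus N)\cap T_v$.

Call $v$ *live* if $T_v$ meets $V$. Let $L_i$ be the set of live atoms of depth $i$, and put
$$n_i=|L_i|,\qquad t_i=\sum_{j<i}2^{i-1-j}n_j.$$
Fix $i$. We show that $n_i\le2t_i+1$.

*Few subtrees are needed for minimality above depth $i$.* Let $M$ be an answer set, and let $v\in M$ be live of depth $j<i$. Fix the atoms above $v$ as in $M$, and set $v$ to false. Consider the following constraints on the atoms of $T_v\setminus\{v\}$ of depth less than $i$:

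1. each such atom outside $M$ is false;
2. for each $r\in\Pi_v$ whose atoms all have depth less than $i$, the reduct $\{r\}^M$ holds;
3. for each $w\in T_v$ of depth $i$, the values above $w$ extend, by a subset of $M\cap T_w$, to a model of $\Pi_w^M$.

The system is unsatisfiable, since $v$ is not removable. By Lemma 7, we can choose an unsatisfiable subsystem with at most $2^{i-1-j}$ constraints. Do this for every such $v$. Let $Z(M)$ be the set of all $w\in L_i$ whose constraint of type 3 was chosen for some $v$. Then $|Z(M)|\le t_i$.

*The other subtrees can be exchanged.* Let $w\in L_i\setminus Z(M)$, and let $M'$ be an answer set that agrees with $M$ above $w$. Put $M''=(M\setminus T_w)\cup(M'\cap T_w)$. On each rule, $M''$ agrees with $M$ or with $M'$, so it is a model of $\Pi$. No atom $v\in M''$ is removable:

- If $v\in T_w$, the test is the same as for $M'$.
- If $v$ is incomparable with $w$, the test is the same as for $M$.
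- If $v$ is above $w$, then $v$ is live, and the unsatisfiable subsystem chosen for $v$ is unchanged.

So $M''$ is an answer set. Hence $|M\cap V\cap T_w|$ and $|M'\cap V\cap T_w|$ have the same parity.

*Counting.* Assign to each answer set $M$ the vector $(|M\cap V\cap T_w|\bmod2)_{w\in L_i}$. All vectors of even weight occur, so there are at least $2^{n_i-1}$ vectors. Group the answer sets by their values on the live atoms of depth less than $i$. There are at most $2^{t_i}$ groups. Fix a member $M$ of a group. All vectors of the group agree with that of $M$ outside $Z(M)$, so the group has at most $2^{t_i}$ vectors. Thus $n_i\le2t_i+1$.

Finally, $t_1=0$ and $t_{i+1}=2t_i+n_i\le4t_i+1$. All atoms of $V$ are live, so $m\le t_{d+1}<4^d$. ∎

**Proof of Theorem 6(b).** Take an elimination forest of $\mathcal I_\Pi$ of height $d$. Place each atom $a$ at the highest node $t\preceq a$ that is $a$ itself or a rule containing $a$. Every atom of a rule $r$ is then placed on the root path of $r$. This is a layout of $\mathcal G_\Pi$ with at most $c$ atoms per node. So $\mathrm{td}(\mathcal G_\Pi)\le cd$, and (a) applies. ∎

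**Proof of Theorem 6(c).** By completion and Lemma 1(b), it suffices to consider a CNF $F$ representing $\mathrm{EVEN}_m$. Take an elimination forest of $\mathcal I_F$ of height $d$, and define live nodes, $L_i$ and $n_i$ as in (a). Let there be $\alpha$ live variables and $\alpha'$ live clauses of depth less than $i$.

For a model $M$, choose a satisfying variable for each of these clauses. Let $Z(M)$ be the set of all $w\in L_i$ whose subtree contains a chosen variable, so $|Z(M)|\le\alpha'$. Let $w\in L_i\setminus Z(M)$, and let $M'$ be a model that agrees with $M$ above $w$. Then $(M\setminus T_w)\cup(M'\cap T_w)$ is a model. The clauses above $w$ keep their chosen variables, and every other clause is evaluated as in $M$ or as in $M'$.

The counting step of (a) now gives $n_i-1\le\alpha+\alpha'=\sum_{j<i}n_j$. Hence $m\le\sum_{j\le d}n_j<2^d$. ∎
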